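# Sharp Orders of a Two-Step Solver for Power-Type Hammerstein Equations at Solutions with Simple Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the worst-case order of the two-step combined solver, with the pointwise divided difference, for Hammerstein equations with Lipschitz kernel and free term and with nonlinearities of degrees $1+p$ and $q$, where $0<p,q\le1$. The solution is assumed to have an invertible linearization and only simple interior zeros, near which it is $C^2$. From starting values close to it in the Lipschitz norm, the solver has R-order at least $1+\sqrt2$ if $q\ge1/2$. If $q<1/2$, the R-order is at least the positive root of $\rho^3=\rho^2+(1+4q)\rho+1$, which is smaller than $1+\sqrt2$. Both bounds are attained. For $q<1/2$, this happens for a monotone boundary value problem, on open sets of starting pairs arbitrarily close to the solution.

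**Keywords:** Hammerstein equation; two-step solver; divided difference; non-Lipschitz nonlinearity; exact convergence order; lower bound

## 1. Introduction

Let $F$ be a Fréchet differentiable operator and $G$ a continuous operator between Banach spaces. For the equation

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

Shakhno and Yarmola [1,2] introduced the two-step solver

$$x_{k+1}=x_k-A_k^{-1}H(x_k),\quad y_{k+1}=x_{k+1}-A_k^{-1}H(x_{k+1}),\quad A_k=F'\Big(\frac{x_k+y_k}2\Big)+G(x_k,y_k), \tag{2}$$

where $G(\cdot,\cdot)$ is a divided difference. For $G=0$, it is the method of Bartish, King and Werner [3–5]. Argyros and Shakhno [6] obtained the order $1+\sqrt2$ under center and restricted Lipschitz conditions on $F'$, $F''$ and $G(\cdot,\cdot)$.

The problem that motivates [6] is a Hammerstein equation in $C[0,1]$:

$$F(x)=x-v-Kf(x),\qquad G(x)=-Kg(x),\qquad (Kh)(s)=\int_0^1Q(s,t)h(t)\,dt, \tag{3}$$

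with $f(u)=\lambda u^{1+p}$ and $g(u)=\mu u^q$. To cover odd, even and one-sided powers, we put $u_\pm=\max(\pm u,0)$ and take

$$f(u)=\lambda_+u_+^{1+p}+\lambda_-u_-^{1+p},\qquad g(u)=\mu_+u_+^q+\mu_-u_-^q,\qquad 0<p,q\le1. \tag{4}$$

Near a solution without zeros, both operators are smooth. The singularity of $g$ matters only when the solution has a zero. For $q<1$, the Lipschitz conditions of [6] then fail in general (Remark 1). We ask how far the order $1+\sqrt2$ extends to this case.

Weaker conditions on divided differences have been studied before. Hölder conditions are treated in [7,8]. The orders obtained from such conditions tend to $1$ as the Hölder exponent tends to $0$. Conditions that admit nondifferentiable operators are treated in [9] and, for the two-step secant method, in [10], where the error bounds are linear. Closest to our approach is the work of D. and G. Wachsmuth [11]. They show that transversal zeros make the signum function differentiable from $C^1$ into a dual Sobolev space, and they deduce superlinear convergence of Newton's method for bang-bang control. We also combine transversality with a smoothing operator, and we carry the analysis to matching upper and lower bounds.

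For $0<q<1/2$, let $\rho(q)$ be the positive root of

$$\rho^3=\rho^2+(1+4q)\rho+1, \tag{5}$$

and let $\rho(q)=1+\sqrt2$ for $q\ge1/2$. The function $\rho$ is continuous. It increases from $1.839\ldots$ to $1+\sqrt2$ on $(0,1/2]$, and $\rho(1/8)=2$.

We prove that $\rho(q)$ is the exact worst-case order of method (2) for problem (3), (4). The assumptions are that $Q$ and $v$ are Lipschitz, the divided difference is the pointwise one, the solution is regular (Definition 1), and the starting values are close to it in the Lipschitz norm. In this class, the order $1+\sqrt2$ is therefore guaranteed if and only if $q\ge1/2$, and the order $2$ if and only if $q\ge1/8$. To our knowledge, both the convergence estimate and the lower bound are new.

The loss of order has a simple source. Each iterate misplaces the zero of the solution, and this leaves a thin layer in the next error. These layers interact through the integral $\int_{\mathbb R}(g(u+1)-g(u))^2du$, which for $g\ne0$ converges exactly when $q<1/2$.

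Section 2 collects the definitions and the estimates for the layers. Section 3 proves convergence, and Section 4 proves the lower bound. Section 5 gives examples that attain $\rho(q)$, and Section 6 concludes.

## 2. Definitions and Auxiliary Lemmas

Throughout, $Q$ is Lipschitz on $[0,1]^2$ and $v$ is Lipschitz on $[0,1]$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\|h\|_L=\|h\|+\operatorname{Lip}h$. For $0<r<1$, set

$$N_r(h)=\|h\|+\int_0^1\omega(h,\delta)\,\delta^{r-2}\,d\delta,$$

where $\omega$ is the modulus of continuity. Then

$$N_r(h)\le\|h\|_L/r,\qquad \omega(h,\delta)\le4\delta^{1-r}N_r(h)\quad(0<\delta\le1). \tag{6}$$

The second inequality follows by integrating over $[\delta/2,\delta]$, where $\omega(h,\cdot)\ge\omega(h,\delta)/2$.

The R-order of a sequence $x_k\to x^*$ is $\liminf_k\big|\ln\|x_k-x^*\|\big|^{1/k}$. For $m\in L^1$, the symbol $Km$ denotes the operator $h\mapsto K(mh)$ on $C[0,1]$.

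**Definition 1.** A solution $x^*$ of (1), (3) is *regular* if:

(i) it has finitely many zeros $\tau_1,\dots,\tau_n$, all in $(0,1)$, it is $C^2$ near each of them, and $\kappa_j=(x^*)'(\tau_j)\ne0$;

(ii) $I-Km_*$ is invertible on $C[0,1]$, where $m_*=f'(x^*)+g'(x^*)\in L^1$.

We fix a regular solution. The constants in $\lesssim$ and $O(\cdot)$ depend only on the equation, on $x^*$ and on the exponents. A function $w$ is called *small* if $\|w\|_L$ is below a constant of the same kind.

**Definition 2.** For $0<r<1$, the class $\mathcal P_r$ consists of the functions $\varphi\in C(\mathbb R)\cap C^3(\mathbb R\setminus\{0\})$ such that $|u|^{i-r}\varphi^{(i)}(u)$ is bounded on bounded sets for $i=1,2,3$.

Thus $g\in\mathcal P_r$ for $r\le q$, and $f'\in\mathcal P_r$ for $r\le p$.

Put $\ell_j(t)=\kappa_j(t-\tau_j)$. Choose disjoint closed intervals $U_j\subset(0,1)$, centered at $\tau_j$, on which $x^*$ is $C^2$ and $|(x^*)'-\kappa_j|\le|\kappa_j|/4$. For small $w$, the function $x^*+w$ is bounded away from zero outside these intervals. On $U_j$, its difference quotients lie between $\kappa_j/2$ and $3\kappa_j/2$, and it has one zero $t_j$. Hence

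$$\|\varphi'(x^*+w)\|_1\lesssim1\qquad(\varphi\in\mathcal P_r). \tag{7}$$

Define $\alpha_j(w)=\kappa_j(\tau_j-t_j)$, so that $\ell_j+\alpha_j(w)$ also vanishes at $t_j$. Since $w(\tau_j)$ is the increment of $x^*+w$ from $t_j$ to $\tau_j$, we have

$$|\alpha_j(w)|\le2\|w\|,\qquad \alpha_j(w)=w(\tau_j)+O(\|w\|\,\|w\|_L). \tag{8}$$

**Definition 3.** For $(u_1,u_2)\ne(0,0)$, let $g[u_1,u_2]=\int_0^1g'(\xi u_1+(1-\xi)u_2)\,d\xi$. This is the usual difference quotient when $u_1\ne u_2$. The *pointwise divided difference* is $G(x,y)h=-K(g[x,y]h)$.

By (7), this operator is bounded when $x-x^*$ and $y-x^*$ are small. Method (2) is always taken with this choice.

**Lemma 1.** *If $\|m-m_*\|_1$ is sufficiently small, then $I-Km$ is invertible. The operator $R=(I-Km)^{-1}K$ has a kernel $R(s,t)$ that is bounded and Lipschitz, uniformly in $m$. In particular, $\|Rh\|_L\lesssim\|h\|_1$. As $m\to m_*$ in $L^1$, this kernel tends uniformly to the kernel $R_*$ that corresponds to $m_*$.*

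**Proof.** The operator $Km$ depends continuously on $m\in L^1$. By the Banach lemma, $(I-Km)^{-1}$ exists and is continuous in $m$ near $m_*$. The kernel is $R(\cdot,t)=(I-Km)^{-1}Q(\cdot,t)$, so it is bounded, Lipschitz in $t$ and continuous in $m$. The identity $R(s,t)=Q(s,t)+\int_0^1 Q(s,u)m(u)R(u,t)\,du$ shows that it is Lipschitz in $s$. $\square$

For $\varphi\in\mathcal P_r$, define

$$\psi_{j,\alpha}=\varphi(\ell_j+\alpha)-\varphi(\ell_j),\qquad P_{j,\alpha}=\varphi'(\ell_j+\alpha)-\varphi'(\ell_j)=\psi_{j,\alpha}'/\kappa_j .$$

We omit $j$ when only one zero is under discussion.

**Lemma 2.** *Let $|\alpha|$ be small, let $h$ be Lipschitz, and let $R$ be as in Lemma 1. Then:*

*(a) $\|\psi_\alpha\|_1+|\psi_\alpha(0)|+|\psi_\alpha(1)|\lesssim|\alpha|$, $\ \|P_\alpha\|_1\lesssim|\alpha|^r$, and $\|P_\alpha\,(h-h(\tau))\|_1\lesssim|\alpha|N_r(h)$;*

*(b) $\|RP_\alpha\|\lesssim|\alpha|$, and $\omega(RP_\alpha,\delta)\lesssim|\alpha|\,\delta\,(|\alpha|+\delta)^{r-1}$ for $0<\delta\le1$.*

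**Proof.** Put $z=|t-\tau|$ and $z_0=2|\alpha/\kappa|$. The mean value theorem gives

$$|\psi_\alpha|\lesssim|\alpha|z^{r-1},\qquad |P_\alpha|\lesssim|\alpha|z^{r-2}\qquad(z\ge z_0). \tag{9}$$

On the set $z\le z_0$, we have $|\psi_\alpha|\lesssim|\alpha|^r$ and $\int|P_\alpha|\lesssim|\alpha|^r$. By (6), we also have $|h-h(\tau)|\lesssim|\alpha|^{1-r}N_r(h)$ there. This proves (a).

Integration by parts gives $|\int\chi P_\alpha|\lesssim|\alpha|\,\|\chi\|_L$ for Lipschitz $\chi$. The first bound in (b) follows.

Now let $\chi=R(s,\cdot)-R(s',\cdot)$ with $|s-s'|\le\delta$. Then $\|\chi\|\lesssim\delta$ and $\|\chi\|_L\lesssim1$. If $\delta\le z_0$, then $|\int\chi P_\alpha|\lesssim\delta|\alpha|^r$. If $\delta>z_0$, the set $z>\delta$ contributes $O(|\alpha|\delta^r)$ by (9). On the set $z\le\delta$ we integrate by parts, and both the boundary terms and the new integral are $O(|\alpha|\delta^r)$. $\square$

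Set

$$D_\varphi(w)=\varphi'(x^*+w)-\varphi'(x^*),$$

$$S_r(w)=N_r(w)+\|w\|^r\|w\|_L,\qquad T_r(w,h)=\|h\|S_r(w)+\|w\|N_r(h).$$

**Lemma 3.** *Let $\varphi\in\mathcal P_r$, let $w$ be small, and write $P_j=P_{j,\alpha_j(w)}$. Then*

$$D_\varphi(w)=\sum_j\big[P_j+\varphi''(\ell_j)\,(w-w(\tau_j))\big]+E,\qquad \|E\|_1\lesssim\|w\|+\|w\|^r\|w\|_L. \tag{10}$$

*Consequently, for Lipschitz $h$,*

$$\Big\|D_\varphi(w)-\sum_jP_j\Big\|_1\lesssim S_r(w),\qquad \Big\|D_\varphi(w)h-\sum_jh(\tau_j)P_j\Big\|_1\lesssim T_r(w,h). \tag{11}$$

**Proof.** Put $a=\|w\|$ and $b=\|w\|_L$. The $j$th summand in (10) is $O(a)$ outside $U_j$, and $D_\varphi(w)=O(a)$ outside $\bigcup_jU_j$. It therefore suffices to work on one interval $U_j$. Drop the index and put $z=|t-\tau|$.

Suppose that $z\ge4a/|\kappa|$. For $0\le\xi\le1$, both $x^*+\xi w$ and $\ell+\xi\alpha$ lie between $\ell/2$ and $3\ell/2$. Also, $|x^*-\ell|\lesssim z^2$, and $|w-\alpha|\lesssim bz$ by (8). The function $D_\varphi(w)-P_\alpha-\varphi''(\ell)(w-w(\tau))$ is the integral over $\xi\in[0,1]$ of

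$$[\varphi''(x^*+\xi w)-\varphi''(\ell+\xi\alpha)]\,w+[\varphi''(\ell+\xi\alpha)-\varphi''(\ell)](w-\alpha)+\varphi''(\ell)(w(\tau)-\alpha).$$

This expression is $O(az^{r-1}+abz^{r-2})$. Its integral over the region is $O(a+a^rb)$.

Suppose that $z\le4a/|\kappa|$. The functions $x^*+w$ and $\ell+\alpha$ have the same zero $t_j$, and their ratio lies in $[1/2,3/2]$. Their difference has Lipschitz constant $O(b)$ in this region. Hence

$$|\varphi'(x^*+w)-\varphi'(\ell+\alpha)|\lesssim b\,|t-t_j|^{r-1}.$$

Moreover, $|\varphi'(x^*)-\varphi'(\ell)|\lesssim z^r\lesssim bz^{r-1}$ and $|\varphi''(\ell)(w-w(\tau))|\lesssim bz^{r-1}$. Each of these three bounds has integral $O(a^rb)$ over the region. This proves (10).

Finally, $\|\varphi''(\ell_j)(w-w(\tau_j))\|_1\lesssim N_r(w)$. Together with Lemma 2(a), this gives (11). $\square$

**Remark 1.** Let $q<1$, $g\ne0$ and $Q(\cdot,\tau_j)\not\equiv0$ for some $j$. Take a constant $w=\alpha>0$ in (11). By the homogeneity of $g$, the operator $G(x^*+\alpha,x^*+\alpha)-G(x^*,x^*)$ has norm at least a constant times $\alpha^q$ as $\alpha\to0$. The center-Lipschitz condition of [6], with a locally bounded average function, would require $O(\alpha)$.

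## 3. Convergence

Until Theorem 1, let $0<q<1/2$. We use only the properties $g\in\mathcal P_q$ and $f'\in\mathcal P_p$, so we may assume $p<1$. Write $D,N,S,T$ for $D_g,N_q,S_q,T_q$.

Lemma 2(b) gives $\|RP_\alpha\|_L\lesssim|\alpha|^q$ and

$$N(RP_\alpha)\lesssim|\alpha|+|\alpha|\int_0^\infty\delta^{q-1}(|\alpha|+\delta)^{q-1}d\delta\lesssim|\alpha|^{2q}.$$

By (11), the function $u=R(D(w)h)$ therefore satisfies

$$\|u\|\lesssim T(w,h),\qquad N(u)\lesssim T(w,h)+\|h\|\|w\|^{2q},\qquad \|u\|_L\lesssim T(w,h)+\|h\|\|w\|^q. \tag{12}$$

Let $\rho=\rho(q)$, and define

$$\gamma=\frac{\rho+\rho^{-1}}2,\qquad\theta=\frac{\rho-\rho^{-1}}2,\qquad\beta=\theta-\frac q\rho,\qquad\nu=1+\frac{2q}\rho .$$

Equation (5) is equivalent to $\rho\theta=\gamma+2q$. Thus

$$\gamma+\theta=\rho,\quad\rho\theta=\gamma+2q,\quad\rho\gamma=1+\rho\theta,\quad\rho\beta=\gamma+q,\quad\rho\nu=\rho+2q. \tag{13}$$

We also have

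$$q<\tfrac12<\beta<\theta<1<\nu<\gamma<\sqrt2,\qquad\theta<q+\beta,\qquad\rho<1+\nu,\qquad\rho\gamma<\rho+\theta. \tag{14}$$

Indeed, $1<\rho<1+\sqrt2$ gives $\theta<1$ and $\gamma<\sqrt2$. The remaining inequalities follow from the definitions and from

$$\beta>\gamma/\rho>\tfrac12,\qquad\rho(\gamma-\nu)=1-\theta,\qquad\rho(1+\nu-\rho)=\rho+\theta-\rho\gamma=(\rho-1)(1-\theta).$$

**Definition 4.** A pair $(x,y)=(x^*+e,x^*+d)$ has *level* $\varepsilon\in(0,1)$ if

$$\|e\|\le\varepsilon,\quad N(e)\le\varepsilon^\theta,\quad\|d\|\le\varepsilon^\gamma,\quad N(d)\le\varepsilon^\nu,\quad\|e\|_L\le\varepsilon^\beta,\quad\|d\|_L\le\varepsilon^\beta. \tag{15}$$

Denote the result of one step of (2) by $(x_+,y_+)=(x^*+e_+,x^*+d_+)$. Let $R$ be the operator of Lemma 1 for $m=f'((x+y)/2)+g[x,y]$, and put $w_\xi=\xi e+(1-\xi)d$. The notation $O(\varepsilon^{b+})$ means $O(\varepsilon^{b'})$ for some $b'>b$ that depends only on $q$.

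**Lemma 4.** *There is $M\ge1$ with the following property. If $\varepsilon$ is sufficiently small and $(x,y)$ has level $\varepsilon$, then the step is defined and $(x_+,y_+)$ has level $M\varepsilon^\rho$. Moreover,*

$$e_+=-\int_0^1R(D(w_\xi)d)\,d\xi+V,\qquad\|V\|=O(\varepsilon^{\rho+}),\quad N(V)=O(\varepsilon^{\rho\theta+}), \tag{16}$$

$$d_+=-\int_0^1R(D(w_\xi)e_+)\,d\xi+W,\qquad\|W\|=O(\varepsilon^{\rho\gamma+}). \tag{17}$$

**Proof.** For $0\le\xi\le1$, relations (14) and (15) give $\|w_\xi\|\le\varepsilon$, $S(w_\xi)\lesssim\varepsilon^\theta$ and $S(\xi d)=O(\varepsilon^{\theta+})$. By (7) with $\varphi=f'$, we have $\|f'(x^*+w)-f'(x^*)\|_1\lesssim\|w\|$ for small $w$. Put $\hat g=f+g$. With remainders measured in $L^1$,

$$m-m_*=\int_0^1D(w_\xi)\,d\xi+O(\varepsilon),\qquad\hat g[x^*+w,x^*]-m_*=\int_0^1D(\xi w)\,d\xi+O(\|w\|). \tag{18}$$

By (11) and Lemma 2(a), $\|m-m_*\|_1\lesssim\varepsilon^q$. So Lemma 1 applies, and the step is defined.

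Since $H(x)=e-K(\hat g(x)-\hat g(x^*))$, formulas (2) give $e_+=R(\hat g(x)-\hat g(x^*)-me)$, and a similar expression for $d_+$. Hence

$$e_+=R\big((\hat g[y,x^*]-m)d\big)+R\eta,\qquad d_+=R\big((\hat g[x_+,x^*]-m)e_+\big), \tag{19}$$

where $\eta=f(x)-f(y)-f'((x+y)/2)(x-y)$.

*The midpoint term.* Put $h=(e-d)/2$. Taylor's formula, in the form used in [5,6], gives

$$\eta=h^2\int_0^1(1-\xi)\big[D_{f'}(w_{(1+\xi)/2})-D_{f'}(w_{(1-\xi)/2})\big]\,d\xi .$$

We have $\|h^2\|\le\varepsilon^2$ and $\|h^2\|_L\lesssim\varepsilon^{1+\beta}$, so $T_p(w_\xi,h^2)\lesssim\varepsilon^{2+\beta}$. For $\varphi=f'$ and $|\alpha|\le2\varepsilon$, Lemma 2(b) gives $\|RP_\alpha\|\lesssim\varepsilon$ and $\omega(RP_\alpha,\delta)\lesssim\min(\varepsilon,\delta)$. Hence $N(RP_\alpha)\lesssim\varepsilon^q$. By (11),

$$\|R\eta\|\lesssim\varepsilon^{2+\beta},\qquad N(R\eta)\lesssim\varepsilon^{2+q},\qquad\|R\eta\|_L\lesssim\varepsilon^2 .$$

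These exponents exceed $\rho$, $\rho\theta$ and $\rho\beta$, respectively, because $\beta>1/2$ and $\gamma+q<2$.

*The first substep.* By (18) and (19), the function $V$ is the sum of $R\eta$, of $\int_0^1R(D(\xi d)d)\,d\xi$, and of a function with Lipschitz norm $O(\varepsilon^{1+\gamma})=O(\varepsilon^{\rho+})$. We have $T(\xi d,d)=O(\varepsilon^{\rho+})$ and $\|d\|^{1+2q}=O(\varepsilon^{\rho\theta+})$. Thus (12) yields (16), and also $\|V\|_L\lesssim\varepsilon^{\rho\beta}$.

Next, $T(w_\xi,d)\lesssim\varepsilon^{\gamma+\theta}+\varepsilon^{1+\nu}\lesssim\varepsilon^\rho$. By (12) and (13),

$$\|e_+\|\lesssim\varepsilon^\rho,\qquad N(e_+)\lesssim\varepsilon^{\rho\theta},\qquad\|e_+\|_L\lesssim\varepsilon^{\rho\beta}.$$

*The second substep.* The function $W$ is the sum of $\int_0^1R(D(\xi e_+)e_+)\,d\xi$ and of a function with Lipschitz norm $O(\varepsilon^{1+\rho})$. We have $T(\xi e_+,e_+)\lesssim\varepsilon^{\rho+\rho\theta}$. Both $1+\rho$ and $\rho+\rho\theta$ exceed $\rho\gamma=1+\rho\theta$, which proves (17).

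Finally, $T(w_\xi,e_+)\lesssim\varepsilon^{\rho+\theta}+\varepsilon^{1+\rho\theta}\lesssim\varepsilon^{\rho\gamma}$. Applying (12) to both integrals, we obtain

$$\|d_+\|\lesssim\varepsilon^{\rho\gamma},\qquad N(d_+)\lesssim\varepsilon^{\rho\gamma}+\varepsilon^{\rho+2q}\lesssim\varepsilon^{\rho\nu},\qquad\|d_+\|_L\lesssim\varepsilon^\rho\le\varepsilon^{\rho\beta}.\qquad\square$$

**Theorem 1.** *Let $Q$ and $v$ be Lipschitz, let $0<p,q\le1$, and let $x^*$ be a regular solution of (1), (3), (4). If $\|x_0-x^*\|_L$ and $\|y_0-x^*\|_L$ are sufficiently small, then method (2) with the pointwise divided difference is well defined. Both of its sequences converge to $x^*$ in the Lipschitz norm, with R-order at least $\rho(q)$.*

**Proof.** First let $q<1/2$, and put $M_1=M^{1/(\rho-1)}$. Choose $\varepsilon_0<1/M_1$ small enough for Lemma 4. If both initial Lipschitz norms are at most $q\varepsilon_0^2$, then $(x_0,y_0)$ has level $\varepsilon_0$ by (6). By induction, $(x_k,y_k)$ has level $\varepsilon_k$, where

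$$M_1\varepsilon_k=(M_1\varepsilon_0)^{\rho^k}. \tag{20}$$

This proves the assertion for $q<1/2$.

Now let $q\ge1/2$. Then $g\in\mathcal P_{q'}$ for every $q'\in(0,1/2)$, so the argument applies with $q'$ in place of $q$. The choice $q'=1/4$ gives convergence in the Lipschitz norm. For any other $q'$, the argument applies to a tail of the sequence and gives R-order at least $\rho(q')$. Let $q'\uparrow1/2$. $\square$

**Remark 2.** If $\partial_s\partial_tQ$ is bounded, the R-order in Theorem 1 is at least $1+\sqrt2$ for every $q>0$. Indeed, the identity in the proof of Lemma 1 then gives $\|R(s,\cdot)-R(s',\cdot)\|_L\lesssim|s-s'|$. So $\|RP_\alpha\|_L\lesssim|\alpha|$, and (11) gives $\|R(D_\varphi(w)h)\|_L\lesssim\|w\|_L\|h\|_L$. By (18) and (19), the bounds $\|e\|_L\le\varepsilon$ and $\|d\|_L\le\varepsilon^{\sqrt2}$ imply $\|e_+\|_L\lesssim\varepsilon^{1+\sqrt2}$ and $\|d_+\|_L\lesssim\varepsilon^{(1+\sqrt2)\sqrt2}$. The loss of order in the next section thus depends on the kink of the Green kernel along the diagonal.

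## 4. The Exact Order for the Green Kernel

In this section, $Q(s,t)=\min(s,t)-st$, $0<q<1/2$ and $g\ne0$. The regular solution has exactly one zero $\tau$. The functions $\psi_\alpha$ and $P_\alpha$ refer to $\varphi=g$. Define

$$\Lambda(h)=\int_0^1g''(\ell)\,(h-h(\tau))\,dt,\qquad\Phi_\alpha(s)=\frac1\kappa\int_\tau^s\psi_\alpha\,dt,\qquad J=\frac1{|\kappa|^3}\int_{\mathbb R}(g(u+1)-g(u))^2du .$$

Then $|\Lambda(h)|\lesssim N(h)$ and $0<J<\infty$.

**Lemma 5.** *For small $|\alpha|$ and $|\alpha'|$, and for $R$ as in Lemma 1:*

*(a) $\|RP_\alpha+\Phi_\alpha\|_L\lesssim|\alpha|$;*

*(b) $\int_0^1P_\alpha\Phi_{\alpha'}\,dt=-\frac J2\big(|\alpha|^{1+2q}+|\alpha'|^{1+2q}-|\alpha-\alpha'|^{1+2q}\big)+O(|\alpha\alpha'|)$;*

*(c) $\Lambda(\Phi_{\alpha'})=-\frac J2(1+2q)\operatorname{sgn}(\alpha')\,|\alpha'|^{2q}+O(|\alpha'|)$.*

**Proof.** (a) The function $u=RP_\alpha$ satisfies $-u''=P_\alpha+mu$ and $u(0)=u(1)=0$. By Lemma 2, $\|u\|\lesssim|\alpha|$. So $u'+\psi_\alpha/\kappa$, whose derivative is $-mu$, has oscillation $O(|\alpha|)$. Its mean value is $\kappa^{-1}\int\psi_\alpha=O(|\alpha|)$. Hence $(u+\Phi_\alpha)'=O(|\alpha|)$. Also $(u+\Phi_\alpha)(\tau)=u(\tau)=O(|\alpha|)$.

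(b) Put $\Delta_\alpha(u)=g(u+\alpha)-g(u)$. Integrate by parts, substitute $u=\ell(t)$, and extend the integral to $\mathbb R$. The boundary terms are $O(|\alpha\alpha'|)$ by Lemma 2(a). The tails are $O(|\alpha\alpha'|)$ because $2q-2<-1$. Therefore

$$\int_0^1P_\alpha\Phi_{\alpha'}\,dt=-|\kappa|^{-3}\int_{\mathbb R}\Delta_\alpha\Delta_{\alpha'}\,du+O(|\alpha\alpha'|).$$

By translation and homogeneity, $|\kappa|^{-3}\int_{\mathbb R}(\Delta_\alpha-\Delta_{\alpha'})^2du=J|\alpha-\alpha'|^{1+2q}$. Since $\Delta_0=0$, polarization gives (b). This is the classical computation of the covariance of fractional Brownian motion [12].

(c) Let $h$ be Lipschitz with $h(\tau)=0$. Then $\alpha^{-1}\int P_\alpha h\to\Lambda(h)$ as $\alpha\to0$. Indeed, the set $|t-\tau|\le2|\alpha/\kappa|$ contributes $O(|\alpha|^q\|h\|_L)$, and dominated convergence applies elsewhere by (9). Now divide (b) by $\alpha$ and let $\alpha\to0$. $\square$

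The next lemma shows that three numbers determine the leading terms of the iteration.

**Lemma 6.** *Let $(x,y)$ have a sufficiently small level $\varepsilon$, and put $a=e(\tau)$ and $c=d(\tau)$. Then, uniformly in $s\in[0,1]$,*

$$e_+(s)=-\tfrac12R(s,\tau)\,c\,\Lambda(e)+O(\varepsilon^{\rho+}), \tag{21}$$

$$\Lambda(e_+)=-\tfrac J2\,c\operatorname{sgn}(a)\,|a|^{2q}+O(\varepsilon^{\rho\theta+}), \tag{22}$$

$$d_+(\tau)=\tfrac J{3+2q}\,R(\tau,\tau)\,c\,|a|^{1+2q}+O(\varepsilon^{\rho\gamma+}). \tag{23}$$

**Proof.** Put $\alpha_\xi=\alpha(w_\xi)$. By (8) and (14), $|\alpha_\xi|\le2\varepsilon$ and $\alpha_\xi=\xi a+O(\varepsilon^\gamma)$.

*Proof of (21).* Insert (10) into (16). By Lemma 2, $\|R(P_{\alpha_\xi}d)\|\lesssim\varepsilon N(d)\le\varepsilon^{1+\nu}$. The remainder $E$ contributes $O(\varepsilon^{\gamma+1}+\varepsilon^{\gamma+q+\beta})$. With $\chi=R(s,\cdot)\,d$, the remaining term is

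$$\int_0^1g''(\ell)(w_\xi-w_\xi(\tau))\,\chi\,dt=\chi(\tau)\Lambda(w_\xi)+O(\|w_\xi\|N(\chi)).$$

Here $N(\chi)\lesssim N(d)\le\varepsilon^\nu$ and $\Lambda(w_\xi)=\xi\Lambda(e)+O(\varepsilon^\nu)$. By (14), all the resulting errors are $O(\varepsilon^{\rho+})$. Integration in $\xi$ gives (21).

*Proof of (22).* By (11), the function $R(D(w_\xi)d)-cRP_{\alpha_\xi}$ has Lipschitz norm $O(\varepsilon^\rho)$. Hence (16) and Lemma 5(a) give

$$e_+=c\int_0^1\Phi_{\alpha_\xi}\,d\xi+Z,\qquad N(Z)=O(\varepsilon^{\rho\theta+}). \tag{24}$$

Apply $\Lambda$ and use Lemma 5(c), whose remainder contributes $O(\varepsilon^{\gamma+1})$. The function $\operatorname{sgn}(u)|u|^{2q}$ is Hölder continuous with exponent $2q$, so replacing $\alpha_\xi$ by $\xi a$ costs $O(\varepsilon^{\gamma+2q\gamma})$. Both errors are $O(\varepsilon^{\rho\theta+})$. Since $(1+2q)\int_0^1\xi^{2q}d\xi=1$, we obtain (22).

*Proof of (23).* Evaluate (17) at $\tau$. By (11), replacing $D(w_\xi)$ by $P_{\alpha_\xi}$ costs $O(\varepsilon^{\rho+\theta})$. Write $\tilde e=e_+-e_+(\tau)$, so that

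$$R(\tau,t)e_+(t)=R(\tau,\tau)\tilde e(t)+e_+(\tau)R(\tau,t)+\big(R(\tau,t)-R(\tau,\tau)\big)\tilde e(t).$$

By Lemma 2, the integrals of the last two terms against $P_{\alpha_\xi}$ are $O(\varepsilon^{\rho+1})$. Insert (24) into the first term. The contribution of $Z-Z(\tau)$ is $O(\varepsilon N(Z))$ by Lemma 2(a). All these errors are $O(\varepsilon^{\rho\gamma+})$, and so

$$d_+(\tau)=-R(\tau,\tau)\,c\int_0^1\!\!\int_0^1\!\!\int_0^1P_{\alpha_\xi}\Phi_{\alpha_{\xi'}}\,dt\,d\xi\,d\xi'+O(\varepsilon^{\rho\gamma+}).$$

Use Lemma 5(b), and replace $\alpha_\xi,\alpha_{\xi'}$ by $\xi a,\xi'a$. The additional error is $O(\varepsilon^{\gamma+2}+\varepsilon^{2\gamma+2q})=O(\varepsilon^{\rho\gamma+})$. It remains to note that

$$\frac12\int_0^1\!\!\int_0^1\big(\xi^{1+2q}+\xi'^{\,1+2q}-|\xi-\xi'|^{1+2q}\big)\,d\xi\,d\xi'=\frac1{3+2q}.\qquad\square$$

**Theorem 2.** *Let $Q(s,t)=\min(s,t)-st$, let $v$ be Lipschitz, and let $0<p\le1$, $0<q<1/2$ and $g\ne0$. Suppose that $x^*$ is a regular solution with exactly one zero $\tau$, and that $R_*(\tau,\tau)\ne0$. Then, in the Lipschitz norm, every neighborhood of $(x^*,x^*)$ contains a nonempty open set of starting pairs for which method (2), with the pointwise divided difference, converges to $x^*$ and*

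$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^{\rho(q)}}\quad\text{exists and lies in }(0,\infty).$$

*In particular, the order is exactly $\rho(q)<1+\sqrt2$.*

**Proof.** *Step 1: the leading terms stay dominant.* For a pair of level $\varepsilon$, put

$$\zeta=\min\big\{|e(\tau)|,\ |d(\tau)|^{1/\gamma},\ |\Lambda(e)|^{1/\theta}\big\}.$$

For small $\varepsilon$, Lemma 1 gives $|R(\tau,\tau)|\ge|R_*(\tau,\tau)|/2$. Take $s=\tau$ in (21). By (13), the leading terms of (21), (22) and (23) have modulus at least a constant times $\zeta^b$, with $b=\rho$, $\rho\theta$ and $\rho\gamma$, respectively. All three values of $b$ exceed $1$.

Choose $\sigma>0$ so that the corresponding remainders are $O(\varepsilon^{(1+2\sigma)b})$. If $\zeta\ge\varepsilon^{1+\sigma}$, then each remainder is $O(\varepsilon^\sigma)$ times the leading term. After enlarging $M$, we conclude that for small $\varepsilon$ the new pair satisfies $\zeta_+\ge\zeta^\rho/M$.

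Define $M_1$ and $\varepsilon_k$ as in (20), with this $M$. Suppose that $(x_0,y_0)$ has a small level $\varepsilon_0$ and that

$$\zeta_0>M_1(M_1\varepsilon_0)^{1+\sigma}. \tag{25}$$

Then induction gives

$$\zeta_k/M_1\ge(\zeta_0/M_1)^{\rho^k}\ge(M_1\varepsilon_k)^{1+\sigma}.$$

In particular, $\zeta_k\ge\varepsilon_k^{1+\sigma}$ at every step.

*Step 2: such starting pairs exist.* Let $\chi\ge0$ be a nonzero smooth function supported in $(1,2)$ or in $(-2,-1)$. Choose the side so that $g(\kappa u)\ne0$ there. Put $\delta=\varepsilon^{1/\rho}$ and

$$e_0(t)=c_0\Big(\varepsilon+\varepsilon^\beta\delta\,\chi\Big(\frac{t-\tau}\delta\Big)\Big),\qquad d_0=c_0\varepsilon^\gamma .$$

By (13), $\varepsilon^\beta\delta\le\varepsilon$ and $\varepsilon^\beta\delta^q=\varepsilon^\theta$. Also, $\omega(e_0,u)\lesssim c_0\varepsilon^\beta\min(u,\delta)$. Hence

$$\|e_0\|\lesssim c_0\varepsilon,\qquad N(e_0)\lesssim c_0\varepsilon^\theta,\qquad\|e_0\|_L\lesssim c_0\varepsilon^\beta .$$

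Fix $c_0>0$ so small that all the inequalities (15) are strict. We have $e_0(\tau)=c_0\varepsilon$ and $d_0(\tau)=c_0\varepsilon^\gamma$. For small $\varepsilon$, homogeneity gives

$$\Lambda(e_0)=c_0\varepsilon^\theta\int_{\mathbb R}g''(\kappa u)\chi(u)\,du .$$

The integral is nonzero, because $g''(\kappa u)$ has one sign on the support of $\chi$. Thus $\zeta_0$ is a fixed positive multiple of $\varepsilon$, and (25) holds with $\varepsilon_0=\varepsilon$ for all small $\varepsilon$.

The strict forms of (15), together with (25), define an open set in the Lipschitz norm. This set is nonempty and shrinks to $(x^*,x^*)$ as $\varepsilon\to0$.

*Step 3: the limit.* For a starting pair in this set, let

$$X_k=\big(\ln|e_k(\tau)|,\ \ln|d_k(\tau)|,\ \ln|\Lambda(e_k)|\big)^T.$$

By Lemma 6, Step 1 and the last assertion of Lemma 1,

$$X_{k+1}=BX_k+b_k,\qquad B=\begin{pmatrix}0&1&1\\1+2q&1&0\\2q&1&0\end{pmatrix},$$

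where the vectors $b_k$ converge. The characteristic polynomial of $B$ is

$$z^3-z^2-(1+4q)z-1=(z-\rho)\big(z^2+(\rho-1)z+\rho^{-1}\big).$$

The roots of the quadratic factor lie in the open unit disk, since $\rho^{-1}<1$ and $0<\rho-1<1+\rho^{-1}$. The last inequality is $\theta<1$.

Split $X_k$ along the eigenvector for $\rho$ and the complementary invariant plane. The component in the plane converges. For the component $t_k$ along the eigenvector, $t_{k+1}-\rho t_k$ converges. Therefore $X_{k+1}-\rho X_k$ converges, and $|e_{k+1}(\tau)|/|e_k(\tau)|^\rho$ has a finite positive limit.

Finally, (21) and Step 1 give

$$\frac{\|e_k\|}{|e_k(\tau)|}\longrightarrow\frac{\|R_*(\cdot,\tau)\|}{|R_*(\tau,\tau)|}.$$

The theorem follows. $\square$

**Remark 3.** If $v\in C^1$, the starting values in Step 2 are $C^1$. The open sets in Theorem 2 then contain pairs of polynomials. So the loss of order also occurs for smooth starting values.

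## 5. Examples

The first example attains $\rho(q)$ for $q<1/2$. The second attains it for $q\ge1/2$.

**Example 1.** Consider the boundary value problem

$$x''=\operatorname{sgn}(x)\big(|x|^{1+p}+|x|^q\big),\qquad x(0)=-1,\quad x(1)=1.$$

It has the form (3), (4) with the Green kernel, $v(s)=2s-1$, $\lambda_+=\mu_+=-1$ and $\lambda_-=\mu_-=1$. Its unique solution $x^*\in C^2[0,1]$ minimizes the strictly convex functional

$$\int_0^1\Big(\frac{x'^2}2+\frac{|x|^{2+p}}{2+p}+\frac{|x|^{1+q}}{1+q}\Big)dt$$

under the boundary conditions. Truncation shows that $|x^*|\le1$, so $|(x^*)''|\le2$. The mean of $(x^*)'$ is $2$, and hence

$$|(x^*)'(t)-2|\le2\int_0^1|t-s|\,ds\le1 .$$

Thus $x^*$ has exactly one zero $\tau$, and this zero is simple.

Here $m_*\le0$. If $u=K(m_*u)$, then $\int(u'^2-m_*u^2)\,dt=0$, so $u=0$. Since $Km_*$ is compact, $I-Km_*$ is invertible, and $x^*$ is regular.

The function $u=R_*(\cdot,\tau)$ satisfies $\int(u'h'-m_*uh)\,dt=h(\tau)$ for all $h\in H_0^1(0,1)$. Hence $u\ne0$, and

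$$R_*(\tau,\tau)=\int_0^1(u'^2-m_*u^2)\,dt>0 .$$

So Theorem 1 applies for all $p,q\in(0,1]$, and Theorem 2 applies whenever $q<1/2$.

**Example 2.** Let $Q\equiv1$, $f=0$, $g(u)=u_+^q$ and $v(s)=2s-1-\frac1{2+2q}$. Then $x^*(s)=2s-1$ is a solution. It is regular because $\int_0^1m_*\,dt=1/2\ne1$. For constants $u$ with $|u|<1$,

$$H(x^*+u)=h(u):=u-\frac{(1+u)^{1+q}-1}{2+2q},\qquad h'(0)=\frac12,\quad h''(0)=-\frac q2 .$$

Take $x_0=y_0=x^*+e_0$ with a small constant $e_0\ne0$. All errors are then constants, and (2) is the scalar two-step secant method for $h$. Hence

$$e_{k+1}=\frac{h[e_k,d_k,0]}{h[e_k,d_k]}\,e_kd_k,\qquad d_{k+1}=\frac{h[e_k,d_k]-h[e_{k+1},0]}{h[e_k,d_k]}\,e_{k+1}.$$

It follows that no error vanishes, that $d_k/e_k\to0$, and that $e_{k+2}\sim(q/2)^2e_{k+1}^2e_k$. The R-order is exactly $1+\sqrt2$.

**Corollary 1.** *Fix $p,q\in(0,1]$. The largest number that can replace $\rho(q)$ in Theorem 1 is $\rho(q)$ itself.*

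Table 1 compares $\rho(q)$ with the order given by the usual Hölder-type estimates $\|e_+\|\lesssim\|d\|\|e\|^q$ and $\|d_+\|\lesssim\|e_+\|\|e\|^q$. That order is the positive root of $z^2=(1+q)z+q$.

**Table 1.** Orders of method (2) for problem (3), (4).

| $q$ | $\to0$ | $1/8$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|---|
| Hölder-type estimate | 1 | 1.227 | 1.425 | 1.549 | 1.781 | 2.106 | 2.414 |
| Exact worst case $\rho(q)$ | 1.839 | 2 | 2.148 | 2.241 | 2.414 | 2.414 | 2.414 |

## 6. Conclusions

We determined how far the order $1+\sqrt2$ of [6] extends to the Hammerstein problem that motivates it. For Lipschitz data, regular solutions and starting values close in the Lipschitz norm, this order holds for all $q\ge1/2$, although the Lipschitz conditions on the divided differences may fail. For $q<1/2$, the exact worst-case order is the positive root of (5), and a monotone boundary value problem attains it. The exponent $p$ has no effect on either value.

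The lower bound concerns method (2) with the pointwise divided difference. It holds on open sets of starting pairs, and we do not claim it for every pair. Zeros that are not simple are outside the scope of both theorems.
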